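# Goodness of fit via saturated likelihood ratios

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A fully specified density can be tested against a log-linear expansion of order $m$ by means of the likelihood ratio. If $m$ grows slowly with the sample size $n$, the test has no limiting power beyond its level against alternatives at distance $n^{-1/2}$. This article asks what happens at the largest order for which the likelihood is bounded. For the cosine and the full trigonometric systems, the power comes back. Under the null hypothesis the statistic, divided by $2\pi n^{3/2}$, tends to the maximum minus the mean of a Brownian motion in the first case, and to the Airy distribution in the second. The test is consistent against every continuous alternative density, and in the trigonometric case its limiting power exceeds the level in every continuous local direction. Nested AIC and BIC tests share these limits if they search all orders with bounded likelihood.

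Limits are also found for the order $d$ steps below the largest, when $d/n^{1/2}$ converges. The width of this window is sharp: local power is lost again when $n^{1/2}\ll d\ll n^{3/4}(\log n)^{-3/2}$.

KEY WORDS: *AIC, Airy distribution, BIC, goodness of fit, local power, logarithmic potential, log-linear expansions*

## 1. Background, motivation and summary

Let $X_1,\dots,X_n$ be a random sample whose distribution is fully specified under the null hypothesis. After a probability transform the hypothesis is uniformity on $[0,1]$, and all densities below refer to this scale. Claeskens and Hjort (2004) study the statistics
$$Z_{n,m}=2n\sup_a\Big\{\sum_{j=1}^m a_j\bar\psi_j-\log\int_0^1\exp\Big(\sum_{j=1}^m a_j\psi_j\Big)\,dx\Big\},\tag{1.1}$$
where the $\psi_j$ are orthonormal with integral zero, and $\bar\psi_j=n^{-1}\sum_i\psi_j(X_i)$. We work with their system $\psi_j(x)=\sqrt2\cos(j\pi x)$, the *cosine case*. We also treat its periodic companion, the *trigonometric case*, where the model of order $m$ contains $\sqrt2\cos(2\pi jx)$ and $\sqrt2\sin(2\pi jx)$ for $j\le m$.

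Claeskens and Hjort show that a slowly growing order leaves no power against root-$n$ alternatives. They also let the AIC or the BIC select the order below a slowly growing horizon, and find that the nested BIC then sees only the first component of a local alternative. What becomes of these tests if the horizon is removed?

The likelihood has a horizon of its own. Put $N=2n$ in the cosine case and $N=n$ in the trigonometric case. Almost surely, $Z_{n,m}$ is finite exactly when $m\le N-1$. We call the model of order $N-1$ *saturated*, and write
$$d=N-1-m.$$
The saturated model has about two parameters per observation, and one might expect its likelihood ratio to be useless. We shall find, however, that under the null hypothesis and local alternatives, in the cosine case,
$$Z_{n,2n-1}=2n^2\max_{0\le y\le1}\sum_{j=1}^{2n-1}\frac{\bar\psi_j\,\psi_j(y)}{j}+O_p(n\log^2n).\tag{1.2}$$
The main term has size $n^{3/2}$. Definition (1.1) treats all components alike, yet the maximised likelihood gives component $j$ the weight $1/j$. This downweighting restores root-$n$ power.

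Earlier theory for growing log-linear models concerns orders far below saturation. Portnoy (1988) obtains a normal limit for the likelihood ratio when $m^{3/2}/n\to0$, under moment conditions. See also Barron and Sheu (1991) for estimation, and Eubank and LaRiccia (1992) and Inglot and Ledwina (1996) for smooth tests. The breakdown of the chi-squared approximation in other growing models is studied by Sur, Chen and Candès (2019), He, Meng, Zeng and Xu (2021) and Chardon, Pathak and Zhivotovskiy (2026). We know of no earlier limit law or power result for (1.1) near saturation.

The nearest work in terms of method lies outside testing. Tucci and Whiting (2014) connect polynomials having independent uniform roots on the circle with a singular integral of the Brownian bridge, and deduce that square random Vandermonde matrices have singular values exponentially small in $n^{1/2}$. The use of logarithmic potentials for extremal polynomials on discrete sets is due to Rakhmanov (1996), and the passage to an external field problem to Dragnev and Saff (1997).

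Section 2 reduces $Z_{n,m}$ to a potential problem. Section 3 gives limit distributions and local power near saturation, including for the AIC and BIC tests. Section 4 shows how the power is lost when $d/n^{1/2}$ grows. Fixed alternatives are treated in Section 5, and Section 6 has concluding comments. The two longest proofs are in the Appendix.

## 2. A potential-theoretic framework

Below, $\|\cdot\|$ is the supremum norm, and $C$ is a constant which may change from line to line.

*2.1. Both systems on one circle.* Let $\mathbb T=\mathbb R/\mathbb Z$, with $|x|$ the distance to the nearest integer. Define $x_1,\dots,x_N\in\mathbb T$ as the points $\pm X_i/2$ in the cosine case and the points $X_i$ in the trigonometric case. A function $b$ on $[0,1]$ correspondingly becomes $b^\circ(x)=b(2|x|)$ or $b^\circ(x)=b(x)$. Then
$$Z_{n,m}=2nH_m,\qquad H_m=\sup_p\Big\{N^{-1}\sum_{i=1}^Np(x_i)-\log\int_{\mathbb T}e^p\,dx\Big\},\tag{2.1}$$
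where $p$ runs through real trigonometric polynomials of degree at most $m$. In the cosine case this holds because symmetrising $p$ cannot decrease the concave criterion.

Write $z=e^{2\pi\mathrm ix}$ and $z_i=e^{2\pi\mathrm ix_i}$. Taking $p=-s\prod_i|z-z_i|^2$ with $s\to\infty$ shows that $H_m=\infty$ for $m\ge N$. Finiteness for $m<N$ follows from Lemma 2 below and monotonicity in $m$.

*2.2. The potential problem.* Let
$$k(x)=-\log|2\sin\pi x|=\sum_{j\ge1}j^{-1}\cos(2\pi jx),$$
with $m$th partial sum $k_m$. A measure $\tau$ on $\mathbb T$ has logarithmic potential $U^\tau=k*\tau$, which integrates to zero, and energy $\int U^\tau d\tau=\sum_{j\ge1}|\hat\tau_j|^2/j$. Let $D$ be the operator multiplying the $j$th Fourier coefficient by $2|j|$. Then $DU^\tau=\tau-\tau(\mathbb T)$, and for smooth $h$,
$$Dh(x)=\mathrm{p.v.}\int_{\mathbb T}\frac{h(x)-h(y)}{\sin^2\pi(x-y)}\,dy.\tag{2.2}$$
We let $\varphi_w$ be a fixed smooth symmetric probability density, rescaled to have support $[-w,w]$.

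For continuous $g$ with integral zero, and $t\ge0$, define
$$V_t(g)=\inf_\tau\,\sup_x\{g(x)-U^\tau(x)\},\qquad J_t(g)=\inf_\tau\int(U^\tau-2g)\,d\tau,$$
both infima being over positive measures of mass $t$. In particular $V_0(g)=\max g$.

We use three classical facts; see Saff and Totik (1997), in particular Theorems I.1.3 and II.3.2. Here 'q.e.' means outside a set of capacity zero. Such sets are null for every measure of finite energy.

- For $t>0$, $J_t(g)$ has a unique minimiser $\tau_t$. Its energy is finite, and for a constant $v_t$ the function $v_t-g+U^{\tau_t}$ is nonnegative q.e. and nonpositive on the support of $\tau_t$.
- (Domination.) If $\tau$ has finite energy, $\tau'$ has the same mass, and $U^\tau\le U^{\tau'}+c$ holds $\tau$-almost everywhere, then it holds everywhere.
- (Frostman.) A compact set of positive capacity carries a probability measure $\omega$ of finite energy $\gamma$, with $U^\omega\le\gamma$ everywhere and equality q.e. on the set.

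LEMMA 1. *(a) $V_t(g)$ is convex and positively homogeneous in $(t,g)$, and 1-Lipschitz in $g$. As a function of $t\ge0$ it is continuous and decreases to zero.*

*(b) For $t>0$, $h_t=V_t(g)-g+U^{\tau_t}$ is the smallest nonnegative function of the form $v-g+U^\tau$ with $\tau\ge0$ of mass $t$. It has integral $V_t(g)$ and vanishes on the support of $\tau_t$. Also, $dJ_t(g)/dt=-2V_t(g)$.*

*(c) If $\tau$ is a bounded function with integral $t>0$ and negative part $\tau^-$, then*
$$V_t(g)\le\sup(g-U^\tau)+\frac2t\,\|h_{t/2}\|\int\tau^-dx.$$

PROOF. Convexity, homogeneity and the Lipschitz property follow from the definition. Integration gives $V_t\ge0$, and adding uniform mass gives monotonicity. Continuity at zero follows from $V_t(g)\ge\max(g*\varphi_w)-t\max(k*\varphi_w)$. For large $t$ the choice $\tau=t+D(g*\varphi_w)$ is positive and gives $V_t(g)\le\|g-g*\varphi_w\|$. This proves (a).

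Potentials are pointwise limits of their local averages, so $v_t-g+U^{\tau_t}\ge0$ everywhere. If $v-g+U^\tau\ge0$, then $v_t+U^{\tau_t}\le v+U^\tau$ on the support of $\tau_t$, hence everywhere by domination. This gives minimality, and $v_t=V_t(g)$. Since the energy of $\tau_s-\tau_t$ is nonnegative,
$$J_s-J_t\ge2\int(h_t-v_t)\,d(\tau_s-\tau_t)\ge-2v_t(s-t).$$
Interchanging $s$ and $t$ completes (b).

For (c), take $\omega$ and $\gamma$ for the support of $\tau_t$, and put $\Gamma=\gamma-U^\omega\ge0$ and $a=t/2$. Quasi-everywhere on that support,
$$U^{\tau_t}+v_t+a\gamma=g+a\gamma\le U^{\tau_a+a\omega}+v_a.$$
By domination the outer inequality holds everywhere. It says that $h_t+a\Gamma\le h_a$, so $\|\Gamma\|\le\|h_a\|/a$. With $v=\sup(g-U^\tau)$ we now have
$$v_t=\int(g-U^{\tau_t})\,d\omega=\int g\,d\omega-\gamma t\le v+\int U^\omega\tau\,dx-\gamma t=v-\int\Gamma\tau\,dx,$$
and (c) follows. ■

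The link between a change of mass and the Green function $\Gamma$ is familiar from Buyarov and Rakhmanov (1999).

*2.3. A deterministic approximation.* Put
$$g_m(x)=\sum_{i=1}^Nk_m(x-x_i),\qquad I_m=\sum_{j=1}^m\frac1j\Big|\sum_{i=1}^Nz_i^j\Big|^2.$$
The following lemma, proved in the Appendix, is the key to all later results.

LEMMA 2. *Consider $N\ge4$ points of $\mathbb T$ with mutual distances at least $\delta>0$, and with at most $M$ points in any arc of length $1/N$. Let $\Delta=M\log(N/\delta)$ and $N/2\le m\le N-1$. There is a set $A$ of $m+1$ indexes such that, for an absolute constant $C$,*
$$\Big|H_m-V_d(g_m)+\frac1N\sum_{a\in A}g_m(x_a)\Big|\le C\Delta,\qquad\Big|\sum_{a\in A}g_m(x_a)\Big|\le I_m+CN\Delta.$$

For a sample from a bounded density, union bounds show that $\delta=n^{-3}$ and $M=C\log n$ are admissible with probability tending to 1. Hence $\Delta=O_p(\log^2n)$.

*2.4. Local alternatives and Gaussian approximation.* Our local alternatives are
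$$f_n=\exp(b/n^{1/2})\Big/\int_0^1\exp(b/n^{1/2})\,dx,\qquad b\text{ continuous},\quad\int_0^1b\,dx=0.\tag{2.3}$$
Let $\Lambda_n(b)=\prod_if_n(X_i)$. For a Brownian bridge $B$, let $\Lambda(b)=\exp(\int b\,dB-\frac12\int b^2dx)$.

Define a noise $\xi$ on $\mathbb T$ as follows. In the trigonometric case $\xi=dB$. In the cosine case $\xi$ is even, with primitive $2^{-1/2}B(2x)$ on $[0,\frac12]$. Its potential $G=k*\xi$ is
$$G(x)=\sum_{j\ge1}\frac{\zeta_j\cos2\pi jx}{j}\qquad\text{or}\qquad G(x)=\sum_{j\ge1}\frac{\zeta_j\cos2\pi jx+\zeta_j'\sin2\pi jx}{\sqrt2\,j}$$
in the cosine and trigonometric cases respectively, with independent standard normal coefficients. Comparing Fourier coefficients gives the respective identities in law
$$G(y/2)=_d\frac{\pi}{\sqrt2}\Big\{W(y)-\int_0^1W\Big\},\qquad G(y)=_d\pi\Big\{B(y)-\int_0^1B\Big\},\tag{2.4}$$
as processes on $[0,1]$, where $W$ is Brownian motion. Under the measure with density $\Lambda(b)$, the process $G$ is shifted by
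$$u_b=(N/n)^{1/2}\,k*b^\circ.$$

Write $G^{[K]}=k_K*\xi$. With probability $1-O(K^{-10})$,
$$\|DG^{[K]}\|\le C(K\log K)^{1/2},\qquad\|G-G^{[K]}\|\le C(K^{-1}\log K)^{1/2},\tag{2.5}$$
and the second bound also holds in mean. Indeed, by Bernstein's inequality the norm of a trigonometric polynomial of degree $K$ is at most twice its largest modulus on a grid of $16K$ points. One applies Gaussian tail bounds on this grid, and for the second estimate sums over dyadic blocks of frequencies.

LEMMA 3. *Let $N/2\le m\le N-1$. For each $n$, a uniform sample and $B$ can be constructed together so that*
$$\frac{Z_{n,m}}{2nN^{1/2}}=V_{d/\sqrt N}(G)+O_p(n^{-1/2}\log^2n)\quad\text{and}\quad\mathrm E|\Lambda_n(b)-\Lambda(b)|\to0.$$

PROOF. By Komlós, Major and Tusnády (1975), the uniform empirical process $\alpha_n$ can be coupled with $B$ so that $\|\alpha_n-B\|=O_p(n^{-1/2}\log n)$. Since $\int|k_m'|\,dx=O(\log m)$, partial integration and (2.5) give
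$$\|N^{-1/2}g_m-G\|=O_p(n^{-1/2}\log^2n).$$
Next, $\mathrm EI_m=N\sum_{j\le m}1/j$, so Lemma 2 yields $H_m=V_d(g_m)+O_p(\log^2n)$. The first claim now follows from Lemma 1(a).

Also, $\log\Lambda_n(b)=\int b\,d\alpha_n-\frac12\int b^2dx+o(1)$. Approximating $b$ in $L^2$ by step functions shows that $\int b\,d\alpha_n-\int b\,dB\to_p0$. Both likelihood ratios have bounded second moments, which gives the second claim. ■

For $d=0$, the relation $H_m=V_d(g_m)+O_p(\log^2n)$ is (1.2). It carries over to the alternatives (2.3) by contiguity.

## 3. Behaviour of tests near saturation

*3.1. Limit distributions.* We first let the order stay within $O(n^{1/2})$ of its largest value.

THEOREM 1. *Suppose $d/N^{1/2}\to t\in[0,\infty)$. In both cases, under (2.3),*
$$Z_{n,m}/(2nN^{1/2})\to_dV_t(G+u_b).$$
*In particular, under the null hypothesis and with $d=o(n^{1/2})$,*
$$\frac{Z_{n,m}}{2\pi n^{3/2}}\to_d\begin{cases}\max W-\int_0^1W&\text{in the cosine case,}\\[2pt]\max B-\int_0^1B&\text{in the trigonometric case.}\end{cases}$$

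PROOF. For bounded continuous $F$, Lemmas 1(a) and 3 give
$$\mathrm E\big[F\{Z_{n,m}/(2nN^{1/2})\}\Lambda_n(b)\big]\to\mathrm E\big[F\{V_t(G)\}\Lambda(b)\big]=\mathrm EF\{V_t(G+u_b)\}.$$
For $t=0$ and $b=0$, use $V_0(G)=\max G$ and (2.4). ■

By Vervaat's (1979) construction, the second limit is distributed as the area under a standard Brownian excursion. This is the Airy distribution. The first limit is known as the double meander area; see Janson (2007) for both laws. The means are $(2/\pi)^{1/2}$ in the cosine case and $(\pi/8)^{1/2}$ in the trigonometric case.

*3.2. AIC and BIC without a horizon.* Let $m^*$ maximise $Z_{n,m}-c_nm$ over all $m\le N-1$, with or without the empty model, and put $Z_n^*=Z_{n,m^*}$. For the AIC $c_n$ is constant, and for the BIC it is a multiple of $\log n$.

COROLLARY. *If $0\le c_n=o(n^{1/2})$, then under (2.3)*
$$Z_n^*/(2nN^{1/2})\to_d\max(G+u_b)\qquad\text{and}\qquad N-m^*=o_p(n^{1/2}).$$

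PROOF. Monotonicity in $m$ and the definition of $m^*$ give
$$0\le Z_{n,N-1}-Z_n^*\le c_nN=o(n^{3/2}),\tag{3.1}$$
which proves the first claim. For $\varepsilon>0$ we have $V_0(G)>V_\varepsilon(G)$ almost surely, because $V_t(G)$ is convex in $t$ and decreases from a positive value to zero. By Lemma 3, lowering the order by $\varepsilon N^{1/2}$ therefore costs more than (3.1) allows, with probability tending to 1. ■

*3.3. Local power.* Consider the test which rejects for large $Z_{n,m}$, at a level $\alpha\in(0,1)$.

THEOREM 2. *Suppose $d/N^{1/2}\to t\in[0,\infty)$. The power against (2.3) has a limit $\beta_t(b)$, and for each $b\ne0$ the following hold.*

*(a) In both cases, $\beta_t(\lambda b)\to1$ as $|\lambda|\to\infty$.*

*(b) In the trigonometric case, $\beta_t(\lambda b)$ is strictly increasing in $\lambda\ge0$. In particular $\beta_t(b)>\alpha$.*

*The test based on $Z_n^*$ of the Corollary has limiting power $\beta_0(b)$.*

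PROOF. Gaussian measures are log-concave (Borell, 1974) and $V_t$ is convex. Hence $\Pr\{V_t(G+\lambda u_b)\le y\}$ is log-concave in $(\lambda,y)$. For $\lambda=0$ and $y>0$ it is at least $\Pr\{\|G\|\le y\}>0$. It is therefore continuous in $y>0$, and strictly increasing while below 1.

There is no atom at zero. Indeed, $V_t(G)=0$ makes $G$ almost everywhere equal to the potential of a measure of mass $t$, which would make the $\zeta_j$ bounded. The scaled critical values thus converge to the unique $y_\alpha$ with $\Pr\{V_t(G)>y_\alpha\}=\alpha$. The shifted law is absolutely continuous with respect to the null law, so the power converges to
$$\beta_t(b)=\Pr\{V_t(G+u_b)>y_\alpha\}.$$
The same reasoning applies to $Z_n^*$, with $t=0$.

For $\lambda>0$ we have $V_t(G+\lambda u_b)\ge\lambda V_{t/\lambda}(u_b)-\|G\|$, and $V_{t/\lambda}(u_b)\to\max u_b>0$ as $\lambda\to\infty$. Applying this to $\pm b$ proves (a).

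For (b), write
$$1-\beta_t(\lambda b)=\mathrm E\big[I\{V_t(G)\le y_\alpha\}\Lambda(\lambda b)\big].$$
This function of $\lambda$ is positive and analytic, with derivative $\mathrm E[I\{V_t(G)\le y_\alpha\}\int b\,dB]$ at zero. Both $V_t$ and the law of $dB$ are rotation invariant, so the derivative is unchanged when $b$ is rotated. Averaging over rotations shows that it is zero. The logarithm of the function is thus concave, analytic and stationary at zero, and it is not constant, by (a). It must decrease strictly for $\lambda\ge0$. ■

REMARK. With a slowly growing horizon, the nested BIC test cannot see local alternatives orthogonal to its first component. With no horizon it selects almost the largest possible model, and by Theorem 2(a) no direction $b$ is invisible to it. ■

## 4. Behaviour of tests outside the window

We now let $t=d/N^{1/2}$ grow. The potential problem then splits into local pieces, and the statistic ceases to depend on how these are arranged.

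*4.1. Cutting the circle.* Fix $r\ge2$, even in the cosine case, and let $E_l=[(l-1)/r,l/r)$. For $l=1,\dots,r$, put
$$a_l=r\xi(E_l),\qquad B_l(y)=r^{1/2}\int_{(l-1)/r}^{(l-1+y)/r}\{\xi(dx)-a_l\,dx\},\qquad G_l=k*dB_l.$$
Each $B_l$ is a Brownian bridge, so each $G_l$ is a copy of the trigonometric $G$. In the trigonometric case the copies are independent. In the cosine case the last $r/2$ are reflections of the first $r/2$. Reading $V_s$ as $V_0$ when $s<0$, define
$$Y_{t,r}=r^{-3/2}\sum_{l=1}^rV_{(t+a_l)/\sqrt r}(G_l).$$
The next lemma is proved in the Appendix.

LEMMA 4. *For fixed $r$ and $t\to\infty$, with probability $1-O(t^{-10})$,*
$$|V_t(G)-Y_{t,r}|\le C_r\,t^{-3}\log^3t.$$
*On the same event, replacing all $a_l$ by zero changes $Y_{t,r}$ by at most $C_r\,t^{-2}\log^2t$.*

LEMMA 5. *In both cases, $tV_t(G)\to_p1$ as $t\to\infty$.*

PROOF. By Lemma 4 with $r=2$, it suffices to treat the trigonometric case. Let $e(t)$ and $\sigma(t)$ be the mean and standard deviation of $Q_t=tV_t(G)$. Both are continuous. By Lemma 4, $Q_t$ is within $C_rt^{-1/2}$ in $L^2$ of an average of $r$ independent copies of $Q_{t/\sqrt r}$; on the exceptional event we use $0\le V_t(g)\le\max g$ and fourth moments. Hence, for large $t$,
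$$\sigma(t)\le2^{-1/2}\sigma(t/\sqrt2)+Ct^{-1/2},\qquad|e(t\sqrt r)-e(t)|\le Ct^{-1/2}\quad(r=2,3).$$
The first inequality gives $\sigma(t)\to0$. By the second, $\lim_je(2^{j/2}t)$ exists, is continuous, and differs from $e(t)$ by $O(t^{-1/2})$. It is invariant under multiplication of $t$ by $\sqrt2$ and by $\sqrt3$, and hence is a constant $e_\infty$.

To find the constant, use
$$\mathrm EJ_t(G)=\mathrm EJ_1(G)-2\int_1^te(s)\,\frac{ds}s=-\{2e_\infty+o(1)\}\log t.$$
Completing squares in the Fourier coefficients gives, for each $K$,
$$J_t(G)\ge-\sum_{j\le K}|\hat\xi_j|^2/j-2t\|G-G^{[K]}\|,\qquad\text{where }\mathrm E|\hat\xi_j|^2=1.$$
With $K=\lceil t^2\log t\rceil$, (2.5) shows that $\mathrm EJ_t(G)\ge-\log K-C$.

Conversely, take $K=\lfloor ct^2/\log t\rfloor$ with $c$ small. On the event (2.5), $\tau=t+DG^{[K]}$ is positive, and it shows that $J_t(G)\le-\sum_{j\le K}|\hat\xi_j|^2/j$. Off that event, the uniform measure gives $J_t(G)\le0$. Thus $\mathrm EJ_t(G)=-\{2+o(1)\}\log t$, and $e_\infty=1$. ■

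*4.2. Size of the statistic and loss of power.* Write $\Pr_b$ for probability under (2.3).

THEOREM 3. *Suppose $d/n^{1/2}\to\infty$. In both cases the following hold.*

*(a) If $d=o(n/\log^2n)$, then $Z_{n,m}=\{1+o_p(1)\}\,2nN/d$ under (2.3).*

*(b) If $d=o\{n^{3/4}(\log n)^{-3/2}\}$, then for each $b$,*
$$\sup_y\big|\Pr\nolimits_b\{Z_{n,m}\le y\}-\Pr\nolimits_0\{Z_{n,m}\le y\}\big|\to0.$$
*Thus the power against each alternative (2.3) tends to the level.*

PROOF. Part (a) follows from Lemmas 3 and 5 and contiguity.

For (b), we first show that if $\varepsilon=o\{(t^2\log t)^{-1}\}$, then
$$\sup_y\Pr\{|V_t(G)-y|\le\varepsilon\}\to0.\tag{4.1}$$
The argument is a dilation, in the spirit of Chatterjee (2019). Take $K=\lceil t^2\log^2t\rceil$ and write $G^{[K]}=\rho\Theta$, where $\rho$ is the length of the vector of its $K$ or $2K$ standard normal coefficients. Then $\rho$ has a uniformly bounded density, and is independent of $\Theta$ and $G'=G-G^{[K]}$.

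The function $F(s)=V_t(s\Theta+G')$ is convex. By (2.5) and Lemma 5, with probability tending to 1,
$$F(0)\le1/(4t),\qquad F(\rho)\ge1/(2t),\qquad\rho\le2K^{1/2}.$$
Given the first inequality, the values of $\rho$ satisfying the other two form an interval on which $F$ has slope at least $1/(8tK^{1/2})$. Conditioning on $(\Theta,G')$ bounds the supremum in (4.1) by $C\varepsilon tK^{1/2}+o(1)$, which tends to zero.

Now fix $r$. By Lemmas 3 and 4 and the condition on $d$, both $Z_{n,m}/(2nN^{1/2})$ and $Y_{t,r}$ differ from $V_t(G)$ by $o_p\{(t^2\log t)^{-1}\}$. By (4.1), the events that these two variables are at most $y$ have a symmetric difference whose probability tends to zero, uniformly in $y$. Using the second part of Lemma 3, the supremum in (b) equals
$$\sup_y\big|\mathrm E\big[I\{Y_{t,r}\le y\}\{\Lambda(b)-1\}\big]\big|+o(1).\tag{4.2}$$

The arcs $E_l$ correspond to $r'$ equal blocks of $[0,1]$, where $r'$ is $r$ or $r/2$. Permuting the increments of $B$ blockwise preserves the law of $B$ and the value of $Y_{t,r}$. We may therefore replace $\Lambda(b)$ in (4.2) by the average $\bar\Lambda$ of $\Lambda(b^\sigma)$, where $b^\sigma$ runs through all block permutations of $b$. With $\sigma$ a uniform random permutation,
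$$\mathrm E(\bar\Lambda-1)^2=\mathrm E_\sigma\exp\Big(\int b\,b^\sigma dx\Big)-1.$$
The exponent is bounded by $\int b^2dx$. Replacing $b$ by its block averages changes the exponent by $o(1)$ as $r\to\infty$, and leaves a permutation statistic with mean zero and variance at most $(\int b^2dx)^2/(r'-1)$. Hence $\mathrm E(\bar\Lambda-1)^2\to0$. Letting first $n$ and then $r$ tend to infinity proves (b). ■

## 5. Power at a fixed alternative

At a fixed alternative the second term of Lemma 2 is no longer negligible, and the statistic has size $n^2$.

THEOREM 4. *Let the data have a continuous density $f$ on $[0,1]$, put $U=k*f^\circ$, and let $d=o(n)$. In both cases,*
$$\frac{Z_{n,m}}{2nN}\to_p\Psi(f)=\max U-\int_{\mathbb T}Uf^\circ\,dx,$$
*and $\Psi(f)>0$ unless $f=1$. The tests based on $Z_{n,m}$, and on $Z_n^*$ of the Corollary, are consistent against every continuous $f\ne1$.*

PROOF. Estimating Fourier coefficients one at a time gives $\mathrm E\|g_m/N-k_m*f^\circ\|=O(n^{-1/2}\log n)$. Also, $k_m*f^\circ\to U$ uniformly, by the Cauchy–Schwarz inequality. Hence
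$$V_d(g_m)/N=V_{d/N}(g_m/N)\to_p\max U.$$
The set $A$ omits only $o(N)$ indexes, so $N^{-2}\sum_{a\in A}g_m(x_a)\to_p\int Uf^\circ dx$. Lemma 2 gives the stated limit.

Suppose $\Psi(f)=0$. Then $U=\max U$ on every open arc where $f^\circ$ is continuous and positive. At a point $x$ of such an arc, $U*\varphi_w$ attains its maximum when $w$ is small. By (2.2),
$$f^\circ*\varphi_w(x)-1=D(U*\varphi_w)(x)\ge0.$$
Thus $f$ takes no values in $(0,1)$. Being a continuous density, it is at least 1 everywhere, and so equals 1.

Since $\Psi(1)=0$, the critical values are $o(n^2)$, and consistency follows. For $Z_n^*$, use (3.1). ■

## 6. Concluding comments

*6.1. Watson's test.* The variable $\max B-\int B$ is also the null limit of Watson's (1976) statistic $\max\alpha_n-\int\alpha_n$ for uniformity on the circle; see Darling (1983). The saturated trigonometric test applies the same functional to the conjugate function of the empirical process. The two tests share their null limit, but are different tests.

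*6.2. Computation.* The main term of (1.2) needs no likelihood maximisation, and gives a test with the same local power as the saturated one. Our error bound is smaller than the main term only by a factor $n^{-1/2}\log^2n$, so critical values for moderate $n$ are best found by simulation.

*6.3. What is not covered.* Theorem 3(b) stops near $d=n^{3/4}$, where the error in Lemma 3 reaches the scale in (4.1). We expect local power to be absent whenever both $m$ and $d/n^{1/2}$ tend to infinity, but have not proved this. Other systems, such as the Legendre polynomials, and composite hypotheses are not treated here.

## Appendix

*Proof of Lemma 2.* All constants are absolute. Note that $\Delta\ge2\log N$. For an index set $S$, put
$$P_S(z)=\prod_{i\in S}(z-z_i),\qquad g_S(x)=\sum_{i\in S}k_m(x-x_i),$$
and let $\rho_S(x)$ be the distance from $x$ to $\{x_i:i\in S\}$, with $\rho_\emptyset=1$.

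Summation by parts for $|x|\ge1/m$, and the estimate $k_m(x)=\log m+O(1)$ for $|x|\le1/m$, give
$$k(x)-k_m(x)=\log^+\frac1{m|x|}+O\Big(\min\Big\{1,\frac1{m|x|}\Big\}\Big).$$
Evaluated at the points $x-x_i$, the remainders sum to $O(M\log N)$. At most $CM$ of the logarithmic terms are nonzero, and all points but the nearest are at least $\delta/2$ from $x$. Therefore
$$\log\rho_S(x)-C\Delta\le\log|P_S(z)|+g_S(x)\le C\Delta.\tag{A.1}$$
Removing a bounded number of indexes changes $g_S$ by only $O(\Delta)$.

*Step 1: choice of $A$.* Let $A$ minimise $\mathcal E(S)=\sum_{i\ne i'\in S}k(x_i-x_{i'})$ among sets of size $m+1$. This is a Fekete set, maximising the modulus of the Vandermonde determinant. Exchanging one point shows that the Lagrange polynomials $\ell_a=P_{A\setminus a}/P_{A\setminus a}(z_a)$ satisfy
$$|\ell_a(z_i)|\le1\qquad\text{for all }a\in A\text{ and all }i.\tag{A.2}$$

By (A.1), $\mathcal E(S)=I(S)+O(N\Delta)$, where $I(S)=\sum_{j\le m}j^{-1}|\sum_{i\in S}z_i^j|^2$. The average of $\mathcal E(S)$ over sets of size $m+1$ is the value for the full set, multiplied by a factor in $(0,1]$. Hence $I(A)\le I_m+CN\Delta$. The Cauchy–Schwarz inequality gives $|\sum_{a\in A}g_m(x_a)|\le\{I_mI(A)\}^{1/2}$, which proves the second assertion.

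Let $R=\max_{a\in A}g_A(x_a)$, attained at $a_0$, and put $q=R-g_A$. This is a trigonometric polynomial of degree at most $m$, with $\|q\|\le CN\Delta$ and $\|q'\|\le2\pi N^2$. Also, $q(x_a)\ge0$ for $a\in A$, and $q(x_{a_0})=0$. Its sample mean is
$$\bar q=N^{-1}\sum_iq(x_i)=R-N^{-1}\sum_{a\in A}g_m(x_a).$$
It remains to prove that $H_m=\bar q+O(\Delta)$ and $R=V_d(g_m)+O(\Delta)$.

The first two derivatives of $P_{A\setminus a}$ are sums of at most $N^2$ products $P_S$, where $S$ omits at most three elements of $A$. So (A.1) gives
$$|\ell_a^{(j)}(z)|\le e^{q(x)-q(x_a)+C\Delta}\quad(j=0,1,2),\qquad|\ell_{a_0}(z)|\ge\rho_A(x)\,e^{q(x)-C\Delta}.\tag{A.3}$$
Combining the first bound with $\sum_a\ell_a=1$, and the second with (A.2), we get
$$q\ge-C\Delta\text{ everywhere},\qquad q(x_i)\le C\Delta\text{ for }i\notin A.\tag{A.4}$$

*Step 2: lower bound for $H_m$.* Insert $p=q-|\ell_{a_0}|^2$ in (2.1). By (A.2), its sample mean is at least $\bar q-1$. Since $e^{-y^2}\le1/y$ for $y>0$, (A.3) gives
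$$e^p\le e^{C\Delta}\min(e^{CN\Delta},1/\rho_A).$$
The minimum has integral at most $2N(1+CN\Delta)$. Hence $H_m\ge\bar q-C\Delta$.

*Step 3: upper bound for $H_m$.* It suffices to consider $p$ with $\int e^pdx=1$ and $\sum_ip(x_i)\ge0$. The function $F(z)=z^mp(x)$ is an algebraic polynomial of degree at most $2m$, so Hermite interpolation on $A$ is exact:
$$F(z)=\sum_{a\in A}\big[F(z_a)+\{F'(z_a)-2\ell_a'(z_a)F(z_a)\}(z-z_a)\big]\ell_a(z)^2.$$
Differentiating twice and using (A.3),
$$|p''(x)|\le e^{C\Delta}\sum_{a\in A}e^{2q(x)-2q(x_a)}\{|p(x_a)|+|p'(x_a)|\}.\tag{A.5}$$

For a large constant $\kappa$, put
$$\varepsilon_i=e^{-q(x_i)-\kappa\Delta},\qquad T=\max_i\{|p(x_i)|+\varepsilon_i|p'(x_i)|\}.$$
By (A.4) we may assume $\varepsilon_i\le N^{-2}$, so that $|q(x)-q(x_i)|\le2\pi$ for $|x-x_i|\le\varepsilon_i$. The braces in (A.5) are at most $Te^{q(x_a)+\kappa\Delta}$, and $q(x_a)\ge0$. On this interval, therefore,
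$$\varepsilon_i^2|p''(x)|\le\eta T,\qquad\eta=e^{(C-\kappa)\Delta},$$
with $C$ not depending on $\kappa$.

On a subinterval of length $\varepsilon_i/2$ we have $p'(x_i)(x-x_i)\ge\frac12\varepsilon_i|p'(x_i)|$. The integral of $e^p$ over it is at most 1, so Taylor's formula yields
$$p(x_i)+\tfrac12\varepsilon_i|p'(x_i)|\le\log(2/\varepsilon_i)+\eta T.\tag{A.6}$$
Let $L=\max_i\log(2/\varepsilon_i)$, so that $1\le L\le(CN+\kappa)\Delta$. Since $\sum_ip(x_i)\ge0$, (A.6) gives first $p(x_i)\ge-N(L+\eta T)$ and then $T\le4N(L+\eta T)$.

Fix $\kappa$ so large that $8NL\eta\le1$. Then $T\le8NL$ and $\eta T\le1$. Now (A.6) gives $p(x_i)\le q(x_i)+\kappa\Delta+2$ for every $i$. Hence $H_m\le\bar q+C\Delta$.

*Step 4: identification of $R$.* The measure $\tau=\sum_{i\notin A}\delta_{x_i}$ has mass $d$. By (A.1) and (A.4),
$$g_m-U^\tau\le g_A+C\Delta=R-q+C\Delta\le R+C\Delta,$$
so $V_d(g_m)\le R+C\Delta$. If $d=0$, then $V_0(g_m)\ge g_m(x_{a_0})=R$, and we are done.

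Otherwise let $\tilde\tau=\tau*\varphi_w$ with $w=\delta/N^2$. This measure has finite energy. Averaging (A.1) gives
$$U^{\tilde\tau}\le g_m-g_A+C\Delta=g_m-R+q+C\Delta,$$
and $q\le C\Delta$ on the support of $\tilde\tau$, by (A.4). Suppose $g_m-U^{\tau'}\le v$ for a positive measure $\tau'$ of mass $d$. Then $U^{\tilde\tau}\le U^{\tau'}+v-R+C\Delta$ on that support, and hence everywhere, by domination. Integrating over $\mathbb T$ gives $v\ge R-C\Delta$. ■

*Proof of Lemma 4.* Constants may now depend on $r$. Call the distribution $s=t'+Dg$ the *source* of the pair $(t',g)$, and write $V(s)=V_{t'}(g)$. The function $h=h_{t'}$ of Lemma 1(b) will be called its *solution*. It satisfies
$$h\ge0,\qquad Dh+s\ge0,\qquad\int h\,dx=V(s).$$

Let $s_0=t+\xi$, the source of $(t,G)$. For $l\ge1$, let $s_l$ be the source of $(t+a_l,\,r^{-1/2}G_l(r\,\cdot))$. It has period $1/r$ and agrees with $s_0$ inside $E_l$. By uniqueness its minimising measure and solution are periodic. The identity $\sum_{i=1}^rk(x+i/r)=k(rx)$ then gives $V(s_l)=r^{-1/2}V_{(t+a_l)/\sqrt r}(G_l)$. Thus
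$$Y_{t,r}=r^{-1}\sum_{l=1}^rV(s_l).$$

*Step 1: a good event.* Put $w=t^{-12}$ and $K=\lfloor ct^2/\log t\rfloor$, with $c$ small. With probability $1-O(t^{-10})$ the following hold:

- the bounds (2.5) are valid for $G$ and every $G_l$;
- $|a_l|\le\log t$ for every $l$;
- $G$, the $G_l$ and the primitive of $\xi$ oscillate by at most $w^{1/3}$ on intervals of length $2rw$.

The last statement is the usual Brownian estimate, in view of (2.4). We work on this event.

Let $g$ be the potential of one of our $r+1$ sources, and $\tilde g$ the corresponding truncation at $K$ terms. For $t'\ge t/4$ the function $t'+D\tilde g$ is nonnegative, by the choice of $c$. Minimality in Lemma 1(b) then gives
$$\|h_{t'}\|\le2\|g-\tilde g\|\le\eta,\qquad\eta=Ct^{-1}\log t.\tag{A.7}$$
By convexity, $V_{t'}(g)$ has Lipschitz constant at most $4\eta/t$ for $t'\ge t/2$. This proves the second assertion of the lemma.

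*Step 2: pasting solutions.* Let $s=t'+Dg$ be one of our sources. Suppose that inside each $E_l$ it agrees with a translate of one of our sources, whose correspondingly translated solution is $h^{(l)}$. Let $h=h^{(l)}$ on $E_l$. We claim that
$$V(s)\le\int h\,dx+Ct^{-3}\log^3t.\tag{A.8}$$

Consider the smooth function $\tau=(Dh+s)*\varphi_w$. It has integral $t'$ and potential $(h+g)*\varphi_w-\int h\,dx$. Since $h\ge0$,
$$\sup(g-U^\tau)\le\int h\,dx+Cw^{1/3}.$$
Let $x\in E_l$ be at distance $\rho\ge2w$ from the ends of $E_l$. The inequality satisfied by $h^{(l)}$ gives
$$\tau(x)\ge D\{(h-h^{(l)})*\varphi_w\}(x)\ge-C\eta/\rho.$$
The last step uses (2.2), because the function in braces is bounded by $\eta$ and vanishes within $\rho/2$ of $x$. Within $2w$ of the ends we use instead
$$|D(h*\varphi_w)|\le C\eta/w,\qquad|s*\varphi_w|\le C(t+w^{-2/3}).$$
Together these give
$$\int\tau^-dx\le C\{\eta\log(1/w)+tw+w^{1/3}\}\le Ct^{-1}\log^2t.$$
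Lemma 1(c) and (A.7) now prove (A.8).

*Step 3: the two inequalities.* Apply (A.8) to $s_0$, using the solution of $s_l$ on $E_l$. By periodicity this piece has integral $V(s_l)/r$, so
$$V_t(G)\le Y_{t,r}+Ct^{-3}\log^3t.$$
Next let $h_*$ be the solution of $s_0$, and apply (A.8) to $s_l$, repeating the restriction of $h_*$ to $E_l$ periodically. This gives
$$V(s_l)\le r\int_{E_l}h_*\,dx+Ct^{-3}\log^3t.$$
Averaging over $l$ yields $Y_{t,r}\le V_t(G)+Ct^{-3}\log^3t$. ■
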